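# Asymptotic confidence bands for greedy regression trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression tree is a histogram estimator whose partition is selected with the responses. We determine the effect of this selection on uniform inference for greedy trees with balanced, well-shaped cells in dimension $p\ge2$. On a sufficiently fine grid of thresholds, the largest studentized error over $\Delta$ leaves has the size of the maximum of $\Delta(\log n)^{2p+o(1)}$ independent normal variables, as for an exhaustive search over all boxes. Hence the band that is asymptotically exact for a fixed partition has coverage tending to zero. By regrowing the lower part of the tree we obtain a band with asymptotically exact coverage and no sample splitting. The results allow Hölder regularity $\alpha\in(0,1]$ and heteroscedastic errors with finitely many moments.

## 1 Introduction

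We study regression trees in the model $Y=m(X)+\varepsilon$ with $p\ge2$ covariates. The goal is a confidence band for $m$ when the same responses are used to grow the tree and to compute its leaf averages.

For partitions that do not depend on the responses, the theory is well developed. Cattaneo et al. (2020) treat general partitioning-based estimators. Neumeyer et al. (2025a) show that a histogram with $\Delta$ regular cells can be calibrated by the maximum of $\Delta$ independent normal variables, even if $m$ is not differentiable. Their simulations indicate that adapting the partition to $m$ pays off, and they name regression trees as a motivation. Neumeyer et al. (2025b) extend the approach to purely random forests. When splits are chosen from the responses, the usual remedy is to average on a separate subsample, see Wager and Athey (2018) for pointwise and Ritzwoller and Syrgkanis (2024) for simultaneous inference.

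The CART algorithm of Breiman et al. (1984) does not split the sample, and less is known about it. Without constraints on the splits, its uniform error can decay more slowly than any power of $n$ (Cattaneo et al., 2022). Under constraints, Wager and Walther (2015) and Bettinger et al. (2026) obtain uniform rates. Neufeld et al. (2022) give intervals for a single selected leaf under Gaussian errors. One can also protect against every selection rule, in the spirit of Berk et al. (2013). This leads to the scan statistic over all boxes, whose extremes are known from Kabluchko (2011) and Sharpnack and Arias-Castro (2016). These results do not tell how much of that protection a greedy algorithm needs, and they give no band with exact coverage.

We address both questions. A greedy tree makes most of its cuts before an extreme box of leaf size has any visible effect on its criterion. Nevertheless, we prove that its maximal error agrees with the scan statistic to second order, for every function in the Hölder ball. In particular, the fixed-partition band misses $m$ with probability tending to one. We then construct a band whose coverage converges to the nominal level. We are not aware of an earlier result of either kind for trees with greedily optimized thresholds.

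Two ideas carry the proofs. First, a tree reads the data in a node only through their one-dimensional marginals, which gives an exact conditional independence property. Conditioning on the statistics used for selection is a familiar device in selective inference (Fithian et al., 2014). Second, we construct many inexpensive modifications of the noise, each of which leads the greedy algorithm to a prescribed extreme leaf. This is a Gaussian version of the switching method from combinatorics.

Section 2 states the results and Section 3 explains the proof strategy. Section 4 concludes. The proofs are in Section 5, and the appendix states three quoted inequalities.

## 2 Tree estimator and confidence bands

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where $X\in\mathcal X=[0,1)^p$, $p\ge2$, and
$$Y=m(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \sigma^2(x)=\operatorname{Var}(\varepsilon\mid X=x).$$
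For $\alpha\in(0,1]$, the class $\mathcal H^\alpha(C_H)$ consists of the functions whose supremum norm and $\alpha$-Hölder constant are at most $C_H$.

**Assumption 2.1.** The density $f_X$ of $X$ and the function $\sigma^2$ are bounded away from zero and Hölder continuous of some positive order. Given $X=x$, the error has a density that is bounded uniformly in $x$, and $\sup_x\mathbb E[|\varepsilon|^\nu\mid X=x]<\infty$ for some $\nu\ge4$.

To define the tree, fix $\omega\in(0,1/4]$, $\gamma\in(0,1]$ and $\theta>0$. Let $h=h_n$ with $1/h\in\mathbb N$ be the minimal side of a leaf, and put $J=\lceil(\log n)^\theta\rceil$. As in histogram-based implementations (Ke et al., 2017), thresholds lie on a grid, here of mesh $h/J$. We call the grid cubes *pixels* and products of grid intervals *boxes*. For a box $A$, let $N(A)$, $\bar Y_A$ and $\hat\sigma_A^2$ be the number, mean and empirical variance of its responses.

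Consider a node $A$ with side lengths $a_1,\dots,a_p$.

* Direction $j$ is *eligible* if $a_j\ge\max(2h,\gamma\max_l a_l)$.
* A threshold in direction $j$ is *admissible* if both parts have length at least $\max(h,\omega a_j)$.

Starting from $\mathcal X$, each node is split into $A'$ and $A''$ so as to maximize the CART criterion
$$\frac{N(A')N(A'')}{N(A)}(\bar Y_{A'}-\bar Y_{A''})^2 \tag{2.1}$$
over eligible directions and admissible thresholds. Ties are broken in a fixed order, and splitting continues until no direction is eligible. Feature subsampling is also covered: attach a nonempty subset of the eligible directions to every box in advance, independently of the data, and regard these subsets as fixed.

The sides of any node differ by a factor of at most $1/(\omega\gamma)$, and the sides of any leaf lie in $[h,2h)$. Thus the number $\Delta$ of leaves is of order $h^{-p}$, and the leaves satisfy the partition condition of Neumeyer et al. (2025a). If $A(x)$ is the leaf containing $x$, the estimator and the band with critical value $c$ are
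$$\hat m(x)=\bar Y_{A(x)},\qquad \mathcal C_n(x;c)=\Big[\hat m(x)\pm c\,\frac{\hat\sigma_{A(x)}}{\sqrt{N(A(x))}}\Big].$$
The band covers $m$ everywhere if and only if
$$M_n:=\sup_{x\in\mathcal X}\frac{\sqrt{N(A(x))}\,|\hat m(x)-m(x)|}{\hat\sigma_{A(x)}}\le c .$$

Put $L=(J\log n)^4$. We assume that, for some $c_0>0$,
$$nh^{p+2\alpha}L^{4p}\to0\qquad\text{and}\qquad nh^p\ge n^{2/\nu+c_0}. \tag{2.2}$$
The first condition is undersmoothing by a power of $\log n$. The two are compatible whenever $\nu>2+p/\alpha$, and the bands below can then have minimax width up to a logarithmic factor.

**Theorem 2.2.** *Grant Assumption 2.1 and (2.2), and let $\kappa=2p\min(\theta,1)$. Then, uniformly in $m\in\mathcal H^\alpha(C_H)$,*
$$M_n^2=2\log\Delta+\big(2\kappa-1+o_{\mathbb P}(1)\big)\log\log n .$$

A fixed partition corresponds to $\kappa=0$. For the tree, $\kappa$ does not depend on $\omega$, $\gamma$ or the feature subsampling. It reaches $2p$ at $\log n$ thresholds per leaf side and stays there for larger $\theta$. The upper bound is the standard bound for a scan statistic. The new part is that the greedy tree attains it.

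For $\beta\in(0,1)$, let $c_N(\beta)$ be the $(1-\beta)$-quantile of the maximum of $\lceil N\rceil$ independent absolute standard normal variables.

**Corollary 2.3.** *Under the same assumptions, let $r\ge0$ and $c=c_{\Delta(\log n)^r}(\beta)$. Uniformly in $m\in\mathcal H^\alpha(C_H)$,*
$$\mathbb P\big(m(x)\in\mathcal C_n(x;c)\ \forall x\in\mathcal X\big)\to\begin{cases}0,&r<\kappa,\\ 1,&r>\kappa.\end{cases}$$

The choice $r=0$ is the band of Neumeyer et al. (2025a) applied to the leaves. It fails although the leaves meet their geometric conditions.

To attain the level $1-\beta$, we compute a critical value as follows.

1. Follow each branch to its first node with all sides at most $Lh$. Call these nodes *blocks*.
2. In each block $D$, let $\Gamma_D$ be the least squares projection of the responses onto additive functions $\sum_j g_j(x_j)$, where each $g_j$ is constant between grid points. With independent standard normal vectors $\xi_D$, put
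$$Y_D^*=\Gamma_DY_D+\hat\sigma_D(\mathrm{Id}-\Gamma_D)\xi_D .$$
3. Regrow the tree inside each block from $Y_D^*$, and let
$$M_n^*=\max_D\ \max_{\text{new leaves }A\subset D}\ \frac{\sqrt{N(A)}\,|\bar Y_A^*-\bar Y_D|}{\hat\sigma_D}.$$

Let $c_n^*(\beta)$ be the $(1-\beta)$-quantile of $M_n^*$ given the data.

**Theorem 2.4.** *Under Assumption 2.1 and (2.2),*
$$\sup_{m\in\mathcal H^\alpha(C_H)}\Big|\mathbb P\big(m(x)\in\mathcal C_n(x;c_n^*(\beta))\ \forall x\in\mathcal X\big)-(1-\beta)\Big|\to0 .$$
*Moreover, $c_n^*(\beta)^2$ satisfies the expansion in Theorem 2.2.*

In particular, $c_n^*(\beta)/c_\Delta(\beta)\to1$ in probability. By comparison, reserving half of the sample for the splits widens the band by a factor $\sqrt2$ on leaves of the same size.

## 3 Proof strategy

From now on, lengths are measured in units of $h$. We write $|A|$ for volume, $A=A_j\times A_{-j}$, and $z=\sqrt{\log n}$. Positive constants $c,C$ may change from line to line, and all bounds are uniform in $m$.

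We condition throughout on the pixel that contains each $X_i$, and on the event $\max_i|\varepsilon_i|\le n^{1/\nu}\log n$, whose probability tends to one. The responses remain independent. For every box $D$ with sides at most $L$, fix $x_D\in D$. By Bernstein's inequality we may assume that
$$N(A)=nh^pf_X(x_D)\,|A|\,(1+O(n^{-c}))\quad\text{for all such $D$ and all boxes }A\subset D. \tag{3.1}$$
The data in $D$ are represented by the array of pixel sums
$$y(A)=\frac{\sum_{X_i\in A}(Y_i-m(x_D))}{\sigma(x_D)\sqrt{nh^pf_X(x_D)}} .$$
Its $j$-th *marginal* is the map $A_j\mapsto y(A_j\times D_{-j})$. The $p$ marginals carry the same information as the orthogonal projection onto additive arrays,
$$(\Pi y)(A)=\sum_j\frac{|A_{-j}|}{|D_{-j}|}\,y(A_j\times D_{-j})-(p-1)\frac{|A|}{|D|}\,y(D). \tag{3.2}$$

Let $P_D$ be the law of $y$. Let $\mathcal F$ be generated by the tree down to the blocks and by the marginals of all blocks.

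**Lemma 3.1.** *Given $\mathcal F$, the arrays in different blocks are independent, with laws $P_D(\cdot\mid\Pi y)$.*

Let $W$ be the law of white noise on $D$, under which pixels are independent and $y(A)\sim\mathcal N(0,|A|)$. Let $P_D^*$ be the law, given the data, of the array $y^*$ formed from $Y_D^*$. We write $P\approx P'$ if $P(E)=(1+o(1))P'(E)+O(n^{-3})$ uniformly over events $E$.

**Lemma 3.2.** *Uniformly over boxes $D$ with sides at most $L$, we have $P_D\approx W$. With probability tending to one, the following hold for all such $D$ and all boxes $A\subset D$:*

*(a) $|y(A)|\le3z|A|^{1/2}$ and $\hat\sigma_A=\sigma(x_D)(1+O(n^{-c}))$;*

*(b) $P_D(\cdot\mid\Pi y)\approx W(\cdot\mid\Pi y)\approx P_D^*$.*

Let $M_D$ be the maximum of $|y(A)|/|A|^{1/2}$ over the leaves grown from $D$. By (2.2), (3.1) and Lemma 3.2(a), with probability tending to one,
$$M_n=M^\circ+O(\delta_n),\qquad M^\circ=\max_{\text{blocks }D}M_D,\qquad \delta_n=zL^{-p/2}. \tag{3.3}$$
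The core of the paper is the following lower bound.

**Theorem 3.3.** *Let $D$ be a possible block, let $\delta>0$ and $t\asymp z$. There is an event $\mathcal E$ with $W(\mathcal E^c)\le\exp(-c(\log\log n)^2)$ such that, for large $n$ and uniformly in $D$,*
$$W(M_D>t\mid\Pi y)\ \ge\ |D|\,z^{2\kappa-1-\delta}e^{-t^2/2}\;W(\mathcal E\mid\Pi y).$$

The picture behind its proof is as follows. A box $R$ of unit size with $y(R)\asymp z$ starts to influence the splits at nodes of volume about $z^2$. In a smaller node of side $\ell$, the tree cuts next to $R$ but leaves a gap of order $\ell^{p+1}/z^2$. A gap below $1$ cannot be removed later, and a gap well above $z^{-2}$ dilutes the leaf. We therefore need the iteration $\ell\mapsto\ell^{p+1}/z^2$ to pass through a value of order one in every direction. We show that this can be arranged at the cost of a factor $z^{-\delta}$ in probability.

## 4 Conclusion

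To second order, greedy selection of the partition is as costly as exhaustive selection, and regrowing the tree accounts for this cost with asymptotically exact coverage.

Several questions remain open. We do not identify the remainder in Theorem 2.2, so the exact critical value has to be simulated. The logarithmic exponents in $L$ and (2.2) are not optimized, and we make no claim about moderate sample sizes. The proofs use the threshold grid and $p\ge2$, since otherwise the marginals determine the data. Exact bands for forests of greedy trees are a natural next step.

## 5 Proofs

### 5.1 Proofs of the results in Section 2

For real $r$, define $t_r>0$ by $t_r^2=2\log h^{-p}+(2r-1)\log\log n$. Then $t_r\asymp z$ and $h^{-p}e^{-t_r^2/2}=z^{1-2r}$. Let $\bar\Phi$ be the standard normal tail function.

*Proof of Theorem 2.2.* We have $\log\Delta=\log h^{-p}+O(1)$ and $\delta_n=o(1/z)$. It thus suffices to show that $M_n\le t_r+O(\delta_n)$ for $r>\kappa$ and that $M^\circ>t_r$ for $r<\kappa$, each with probability tending to one.

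Let $r>\kappa$. Every leaf lies in one of at most $h^{-p}$ cubes of side $3$ with integer corners, and the approximation behind (3.3) applies to these cubes as well. In one cube, consider $|y(A)|/|A|^{1/2}$ for all boxes with sides in $[1,2)$. Under $W$, the maximum exceeds $t_r$ with probability at most $CJ^{2p}\bar\Phi(t_r)$ by the union bound. The probability is also at most $Cz^{4p}\bar\Phi(t_r)$, by (A1) applied to the $2p$ face coordinates. Lemma 3.2 and a sum over the cubes give the bound $Cz^{2\kappa-2r}+o(1)\to0$.

Let $r<\kappa$ and take $\delta=\kappa-r$ in Theorem 3.3. Call a possible block *bad* if $W(\mathcal E\mid\Pi y)<1/2$. By Markov's inequality and Lemma 3.2, this has probability at most $C\exp(-c(\log\log n)^2)$. A given point lies in only $(\log n)^{O(1)}$ possible blocks. Hence, with probability tending to one, bad blocks cover at most half of the total volume $h^{-p}$. Lemmas 3.1 and 3.2 and Theorem 3.3 then yield
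$$\mathbb P(M^\circ\le t_r\mid\mathcal F)\le\exp\big(-c\,h^{-p}z^{2\kappa-1-\delta}e^{-t_r^2/2}+o(1)\big)=\exp(-cz^{\kappa-r}+o(1))\to0.\qquad\square$$

*Proof of Corollary 2.3.* Combine Theorem 2.2 with $c_N(\beta)^2=2\log N-\log\log N+O(1)$. $\square$

*Proof of Theorem 2.4.* We work on the event of Lemma 3.2. Define the $\mathcal F$-measurable distribution function
$$G(t)=\prod_{\text{blocks }D}W(M_D\le t\mid\Pi y).$$
For $\pi_i\in[0,1]$, the function $F(s)=\prod_i(1-s\pi_i)$ satisfies $|sF'(s)|\le1$ on $[0,1]$, because $|sF'(s)|$ is the probability of exactly one success in independent trials. Multiplying all $\pi_i$ by $1+o(1)$ therefore changes $\prod_i(1-\pi_i)$ by $o(1)$. There are at most $n$ blocks, so Lemmas 3.1 and 3.2 give, uniformly in $t$,
$$\mathbb P(M^\circ\le t\mid\mathcal F)=G(t)+o(1),\qquad \mathbb P\big(\max_DM_D(y^*)\le t\mid\text{data}\big)=G(t)+o(1). \tag{5.1}$$
By Theorem 2.2, $G(t_r)$ tends in probability to $0$ for $r<\kappa$ and to $1$ for $r>\kappa$.

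Next we bound the increments of $G$. Let $A$ be a possible leaf. Under $W(\cdot\mid\Pi y)$, the variable $y(A)/|A|^{1/2}$ is normal with variance in $[1/2,1]$. By (3.2) and Lemma 3.2(a), its mean is $O(zL^{-(p-1)/2})=o(1/z)$. Its density outside $[-t_0,t_0]$ is thus at most $Ce^{-t_0^2/2}$. There are $O(h^{-p}J^{2p})$ possible leaves, so for every fixed $C'$,
$$\sup_t\big(G(t+C'\delta_n)-G(t)\big)\le G(t_0)+O(J^{2p}z\delta_n)=o_{\mathbb P}(1). \tag{5.2}$$

Since $|y(D)|/|D|=O(\delta_n)$, we have $M_n^*=(1+O(n^{-c}))\max_DM_D(y^*)+O(\delta_n)$. By (5.1) and (5.2), the conditional distribution function of $M_n^*$ is uniformly within $o_{\mathbb P}(1)$ of $G$. For each small $\delta>0$, the value $c_n^*(\beta)$ therefore lies between the $\mathcal F$-measurable quantiles $G^{-1}(1-\beta\pm\delta)$ with probability tending to one. This gives its expansion. By (3.3), (5.1) and (5.2), the coverage is within $\delta+o(1)$ of $1-\beta$. $\square$

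### 5.2 Proof of Theorem 3.3

We equip arrays with the norm $\|y\|^2=J^p\sum_{\text{pixels }A}y(A)^2$, so that $W$ has density proportional to $e^{-\|y\|^2/2}$. The array $U_A$ spreads mass one uniformly over the box $A$. Thus $\|U_A\|=|A|^{-1/2}$ and $\langle y,U_A\rangle=y(A)/|A|$.

For a node $A$ and a direction $j$, let $A^s$ be the part of $A$ below the threshold $s$, and put
$$T(s)=\frac{y(A^s)-u\,y(A)}{\sqrt{u(1-u)}},\qquad u=\frac{|A^s|}{|A|}\in[\omega,1-\omega].$$
If $u$ is replaced by $N(A^s)/N(A)$, then $T(s)^2$ equals (2.1) up to a factor that depends only on $A$. By (3.1), this replacement changes $T$ by $O(n^{-c})$ for all arrays used below, which is negligible in every estimate.

Put $\lambda=\log z$, $K=\lambda^{1/5}$ and $\ell_*=z^{2/p}$. Fix an integer $k\ge1$, on which constants may depend, and define
$$\ell_i=\ell_*^{\,1-(p+1)^{i-k}}\quad(0\le i\le k+1),\qquad \eta=\ell_*/\ell_0,\qquad \tau=\lceil\ell_*\eta^{-2}\rceil,\qquad \bar\ell=\ell_*\eta^3 .$$
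Then $\ell_{i+1}=\ell_i^{p+1}/z^2$, $\ell_k=1$ and $\ell_{k+1}=z^{-2}$. The number $\eta$ is a positive power of $z$ whose exponent tends to zero as $k\to\infty$. Write $\ll$ for "smaller by a positive power of $z$". Since $p\ge2$,
$$\ell_1\ll\tau\ll\ell_0,\qquad \tau\bar\ell^{\,p-1}\ge z^2\eta,\qquad H_i:=(\ell_{i+1}\ell_i^{p-1})^{1/2}=\frac{z\ell_{i+1}}{\ell_i}=\frac{\ell_i^p}{z}. \tag{5.3}$$
*Bins* are the intervals $[q\tau,(q+1)\tau)$, $q\in\mathbb Z$. The *lattice* is $(g\mathbb Z)^p$, where $g$ is the least multiple of $1/J$ with $g\ge K^2/z^2$.

**Step 1: the event $\mathcal E$.** For $0\le i\le k$ and $s\le\lambda^3\ell_{i+1}$, an *$(i,j)$-plate of width $s$ at $x$* is a box in $D$ that lies within distance $s$ of $x$ in coordinate $j$, and within distance $5\ell_i/(\omega^2\gamma)$ in the other coordinates. Call $x$ *$(i,j)$-calm* if all these plates satisfy
$$|y(A)|\le H_i\big(K+K^{-1/3}s/\ell_{i+1}\big).$$
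Let $\mathcal E$ be the event that the following hold.

* **(E1)** $|y(A)|\le\lambda|A|^{1/2}$ for all boxes $A\subset D$.
* **(E2)** For every possible node in $D$ with longest side above $\bar\ell$, and every direction, at most $36\lambda^2$ bins contain an admissible $s$ with $|T(s)|\ge\max|T|-z\lambda$. Here the maximum is over admissible thresholds. We call these bins *critical*.
* **(E3)** For all $i,j$ and every lattice segment in $D$ in direction $j$ of length at least $\ell_0/20$, the proportion of points that are not $(i,j)$-calm is at most $K^{-1/2}$.

There are $e^{O(\lambda)}$ boxes and segments. It suffices to show that each one violates its condition with probability $O(e^{-c\lambda^2})$. For (E1) this is immediate.

For (E2), fix a sign and a residue class of bins modulo $3$. By symmetry we take the positive sign. Let $I$ be a bin in this class that contains an admissible threshold. Its neighbours $I^-$ and $I^+$ lie in $A_j$. The contrasts
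$$\zeta_I=\tfrac12\big(y(I^-\times A_{-j})-y(I^+\times A_{-j})\big)$$
are independent and normal, with variance at least $cz^2\eta$ by (5.3). Condition on the component of $y$ orthogonal to all of them. The maximum $V_I$ of $T$ over the admissible thresholds in $I$ is then a continuous increasing function of $\zeta_I$ alone, with slope at least $2$.

We may assume that there are more than $6\lambda^2$ such bins. Choose $v_0$ so that the conditional probabilities $\mathbb P(V_I>v_0)=:\bar\Phi(x_I)$ sum to $\lambda^2$. Then
$$\mathbb P(V_I>v_0-z\lambda)\le\bar\Phi(x_I-C\lambda\eta^{-1/2})\le2\bar\Phi(x_I)+\bar\Phi(\lambda-1),$$
and these bounds sum to at most $3\lambda^2$. By independence and Chernoff's bound, with probability at least $1-2e^{-\lambda^2}$, some $V_I$ exceeds $v_0$ and at most $6\lambda^2$ exceed $v_0-z\lambda$. Summing over two signs and three classes proves (E2).

For (E3), apply (A2) and Markov's inequality at the widths $2^qK^{4/3}\ell_{i+1}$, $q\ge0$. A point fails to be $(i,j)$-calm with probability at most
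$$\sum_{q\ge0}\frac{C\,2^qK^{4/3}H_i^2}{(2^{q-1}KH_i)^2}\le CK^{-2/3}.$$
These events are independent for points more than $2\lambda^3\ell_1$ apart in direction $j$. The segment therefore splits into classes of independent events, each of size at least $c\ell_0/(\lambda^3\ell_1)\ge z^c$. Hoeffding's inequality in each class completes the bound on $W(\mathcal E^c)$.

**Step 2: a modification that preserves the marginals.** A *plan* is a pair of boxes $R\subset B\subset D$ such that:

* the sides of $B$ lie in $[\omega^2\gamma\bar\ell,\bar\ell]$;
* $R$ has lattice corners and sides in $[1.1,1.2]$;
* the distance $d_{0j}$ from $R$ to the lower $j$-th face of $B$ lies in $[0.3\ell_0,\ell_0/\omega]$;
* each $R_j$ lies in the middle half of a bin $I_j$.

Put $I=\prod_jI_j$ and $v=t|R|^{1/2}$.

We prescribe the gaps $d_{ij}$ that the tree is to leave beside $R$. For $1\le i<k$, let $a_{ij}$ be the element of $\omega^{\mathbb Z}d_{i-1,j}$ in $[\ell_i,\ell_i/\omega)$, and put $d_{ij}=a_{ij}/3$. Let $a_{kj}$ be the element of $\omega^{\mathbb Z}d_{k-1,j}$ in $[3.5,3.5/\omega)$. Put $d_{kj}=1.1$ if $a_{kj}\le8$, and $d_{kj}=2.5$ otherwise. At level $i$, the *near* side of $R$ is the lower side for even $i$ and the upper side for odd $i$. The opposite side is *far*.

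For $0\le i<k$, define two boxes $P_{ij}^\pm$, with endpoints rounded to the grid. In coordinate $j$, $P_{ij}^+$ is the interval of length $d_{i+1,j}$ adjacent to the far side of $R$, and $P_{ij}^-$ is the next interval of the same length. In each other coordinate, both consist of the points on the near side at distance between $\omega\gamma\ell_i/5$ and $2\omega\gamma\ell_i/5$ from $R$. Set $\psi_{kj}=0$ and
$$\psi_{ij}=K^2H_i\big(U_{P_{ij}^+}-U_{P_{ij}^-}\big),\qquad \psi=\sum_{i,j}\psi_{ij},$$
$$f_0=U_R-\sum_jU_{I_j\times B_{-j}}+(p-1)U_B,\qquad f_1=U_R-U_I .$$
Each of $\psi,f_0,f_1$ is supported in $B$, has total mass zero, and has its $j$-th marginal supported in $I_j$. Moreover, $\|\psi\|=O(K^2)$ and $\psi(R)=(\Pi\psi)(R)=0$.

With $e_1=(f_1-\Pi f_1)(R)=1+o(1)$, define
$$\Psi y=y+(\mathrm{Id}-\Pi)\Big[vf_0+\psi-\Big(1-\frac1{z\lambda}\Big)\frac{y(R)}{e_1}f_1\Big].$$
This affine map depends only on $t$ and the plan. It maps each fibre of $\Pi$ onto itself, with Jacobian $1/(z\lambda)$.

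Suppose that $y\in\mathcal E$ and that the lowest and highest corners of $R$ are $(i,j)$-calm for all $i,j$. By (E1), (3.2) and (5.3),
$$\Psi y=y+(v+O(\lambda))U_R+\psi+\varrho,\qquad (\Psi y)(R)=v+O(1/z), \tag{5.4}$$
where $\varrho$ is a sum of $O(1)$ multiples of arrays $U_A$, each of norm $O(z^{-c})$. Calmness gives $\langle y,\psi\rangle=O(K^3)$, and (E1) gives $|\langle y,\varrho\rangle|+|y(R)\varrho(R)|=o(1)$. Decomposing $y$ and $\Psi y$ along $U_R$ and its orthogonal complement, we obtain
$$\|\Psi y\|^2-\|y\|^2\le t^2+CK^4. \tag{5.5}$$

The remaining noise $w=\Psi y-vU_R$ satisfies $\|w-y\|=O(\lambda)$. Hence
$$|w(A)|\le C\lambda|A|^{1/2}\quad\text{for all boxes }A\subset D. \tag{5.6}$$
For an $(i,j)$-plate $A$ of width $s$ at either of the two corners, we also have
$$|w(A)-\psi_{ij}(A)|\le H_i\big(CK+o(1)\,s/\ell_{i+1}\big). \tag{5.7}$$
To see this, bound $y(A)$ by calmness and $\varrho(A)$ by the Cauchy–Schwarz inequality. The term $O(\lambda)U_R$ contributes $O(\lambda s)$, and $\lambda\ll z/\ell_i$. Among the other $\psi_{i'j'}$, those with $i'\le i$ do not meet $A$, and those with $i'>i$ have total variation $o(H_i)$.

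**Step 3: many plans leave the upper splits unchanged.** Let $y\in\mathcal E$ and grow the tree from $y$. Let $B$ be the first node on some branch with all sides at most $\bar\ell$. There are at least $|D|/\bar\ell^{\,p}$ such nodes. Each has $O(\lambda)$ ancestors in $D$, which together have $O(\lambda^3)$ critical bins in each direction.

Suppose that no $I_j$ is critical for these ancestors. For an ancestor $A$, the support properties in Step 2 and (3.2) show that $\Psi$ preserves $y(A)$. It also preserves $y(A^s)$ unless $s\in I_j$, in which case the change is $O(z)$. Since $I_j$ is not critical, the maximal criterion and its maximizers are unchanged in every direction. Thus the tree grown from $\Psi y$ has the same branch down to $B$.

Now follow the branch at the lower corner of $B$. While the longest side exceeds $\ell'=\ell_0\eta^{1/2}$, all admissible thresholds lie beyond $I$ and the support of $\psi$. For each such node, and each of its lower parts, denoted by $A$,
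$$(\Psi y)(A)=y(A)+v\Big(1-\sum_j\frac{|A_{-j}|}{|B_{-j}|}+(p-1)\frac{|A|}{|B|}\Big).$$
This does not involve the position of $R$. The first node $A^0$ on this branch with all sides at most $\ell'$ is therefore determined by $y$, $B$ and the side lengths of $R$. Let $a_{0j}$ be the element of $\omega^{\mathbb Z}|A_j^0|$ in $[\ell_0,\ell_0/\omega)$.

We call the plan *suitable for $y$* if $B$ is as above, no $I_j$ is critical, both corners are calm, and $d_{0j}\in[0.3a_{0j},0.4a_{0j}]$ for all $j$.

Fix $B$ and one of at least $cg^{-p}$ choices for the sides of $R$. The condition on $d_{0j}$ leaves a lattice box of positions with sides at least $\ell_0/20$. A proportion $2^{-p}+o(1)$ of them satisfies the middle-half condition. By (E2) and (E3), critical bins and corners that are not calm exclude a proportion $o(1)$. So every $y\in\mathcal E$ has at least
$$c\,|D|\,\eta^{-4p}g^{-2p} \tag{5.8}$$
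suitable plans.

**Step 4: the position of a single cut.** Fix a suitable plan. Consider a node $A\subset A^0$ of the tree grown from $\Psi y$ that contains $R$, up to slices of thickness $o(1)$. Suppose that it is split in direction $j$. After translation and possibly reflection, $A_j=[0,a)$ and $R_j\cap A_j=[d,d+b)$, with the near side facing $0$.

Write $T=T^0+T^w$ for the contributions of $vU_R$ and $w$. With $v'=vU_R(A)\asymp z$,
$$\frac{T^0(s)}{v'}=\begin{cases}-\sqrt{\dfrac{s}{a-s}},&s\le d,\\[2mm] \dfrac{a-d-b}{b}\sqrt{\dfrac{s}{a-s}}-\dfrac db\sqrt{\dfrac{a-s}{s}},&d\le s\le d+b,\\[2mm] \sqrt{\dfrac{a-s}{s}},&s\ge d+b.\end{cases}$$
This shape is familiar from binary segmentation (Venkatraman, 1992). We will meet three situations.

* **(I)** All admissible thresholds exceed $d+b$, and $s_0$ is the smallest of them.
* **(II)** $s_0=d+b$ is admissible, and $2d+b\le0.99a$.
* **(III)** $s_0=d$ is admissible, and $a=d+b+o(1)\le4$.

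In each case the formula gives $|T^0(s_0)|\asymp z$ and, for all admissible $s$,
$$|T^0(s)|\le|T^0(s_0)|-c\,(z/a)\,|s-s_0|. \tag{5.9}$$
Values of $T^0$ with the opposite sign to $T^0(s_0)$ occur only in (II). They are smaller in modulus by at least $cz$, because
$$\frac{a-d-b}{d+b}-\frac d{a-d}=\frac{a(a-2d-b)}{(d+b)(a-d)}\ge0.01 .$$

All sides of $A$ are of order $a\le\ell'$, so $\lambda|A|^{1/2}=o(z)$. By (5.6), $\max|T^w|=o(z)$ and
$$T^w(s)-T^w(s_0)=\frac{w(A^s)-w(A^{s_0})}{\sqrt{u(1-u)}}+o(z/a)\,|s-s_0|. \tag{5.10}$$
At the selected threshold $\hat s$, both $T$ and $T^0$ therefore have the sign of $T^0(s_0)$. Combining (5.6), (5.9) and (5.10) gives
$$|\hat s-s_0|\le C\lambda^2a^{p+1}/z^2. \tag{5.11}$$

We need two refinements when $\ell_i/2\le a\le4\ell_i/\omega$. In (II) and (III), the slabs between $s_0$ and the thresholds in the range (5.11) are then $(i,j)$-plates at a calm corner.

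First let $i<k$, and suppose that (II) holds and that $A$ contains $P_{ij}^\pm$. Put $\Lambda(x)=(1-|x-1|)_+$. In the range (5.11), by (5.7) and (5.10),
$$T(s)-T(s_0)=T^0(s)-T^0(s_0)+H_i\Big[\frac{K^2\Lambda((s-s_0)/d_{i+1,j})}{\sqrt{u(1-u)}}+o(K^2)+o\Big(\frac{|s-s_0|}{\ell_{i+1}}\Big)\Big].$$
The last error term is dominated by (5.9), since $z/a\asymp H_i/\ell_{i+1}$. The value of $u$ varies by $o(1)$, and $T^0(s)-T^0(s_0)=O(H_i)$ at the peak of $\Lambda$. Hence $\Lambda=1-o(1)$ at the selected threshold, that is,
$$\hat s=s_0+d_{i+1,j}(1+o(1)). \tag{5.12}$$

Second, let $i=k$. In (II) and (III), the bounds (5.7), (5.9) and (5.10) give directly
$$|\hat s-s_0|\le CK/z^2. \tag{5.13}$$

**Step 5: the tree isolates $R$.** Say that direction $j$ is in state $(i,q)$, with $q\ge0$, if the current node has side $a_{ij}\omega^{-q}(1+o(1))$ in that direction and gap $d_{ij}(1+o(1))$ on the near side of $R$. At $A^0$, every direction is in some state $(0,q)$. A cut changes only the state of its own direction, so the following applies in whatever order the directions are selected.

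*State $(i,q)$ with $q\ge1$.* Situation (I) holds. By (5.11), the side is multiplied by
$$\omega\Big(1+O\Big(\frac{\lambda^2a^p}{z^2}+\frac1{Ja}\Big)\Big),$$
and the state becomes $(i,q-1)$. The relative errors sum to $o(1)$ along a geometric sequence of lengths between $1$ and $\ell'$.

*State $(i,0)$ with $i<k$.* Here $d/a\in[0.3-o(1),0.4+o(1)]$, so (II) holds. All sides are of order $\ell_i$ and at least $\omega\gamma\ell_i(1-o(1))$. Every other direction is thus at level $i$ or $i+1$. In both cases the node extends at least $\omega\gamma\ell_i/2$ beyond $R$ on the near side of level $i$. It therefore contains $P_{ij}^\pm$, and (5.12) applies. The new side is $d_{ij}(1+o(1))$, and the new gap on the far side is $d_{i+1,j}(1+o(1))$. By the definition of $a_{i+1,j}$, this is a state $(i+1,q')$.

*State $(k,0)$.* Up to $o(1)$, either $d=1.1$ and $3.5\le a\le8$, or $d=2.5$ and $8\le a\le3.5/\omega$. Since $b\in[1.1,1.2]$ and $\omega\le1/4$, both cases satisfy (II). After this cut the side is $d+b+o(1)\in(2,4)$, so the next cut in direction $j$ is in situation (III). By (5.13), the two cuts lie within $CK/z^2$ of the faces of $R$. The side is then below $2$, and direction $j$ is not split again.

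The tree thus has a leaf $\hat R$ whose faces all lie within $CK/z^2$ of those of $R$. The difference $w(\hat R)-w(R)$ is a signed sum over $2p$ plates of width $O(K/z^2)$. It is $O(K/z)$ by (5.7). With (5.4),
$$(\Psi y)(\hat R)/|\hat R|^{1/2}\ge t-CK/z. \tag{5.14}$$

**Step 6: counting.** Let $\mathcal E_{B,R}$ be the set of $y\in\mathcal E$ for which $(B,R)$ is suitable. The images $\Psi_{B,R}(\mathcal E_{B,R})$ are disjoint, because the plan can be recovered from $\Psi y$. Indeed, every leaf other than $\hat R$ has sum $O(\lambda)$ by (5.6), which identifies $\hat R$. Rounding its corners to the lattice gives $R$, since $CK/z^2<g/2$. Finally, $B$ is the first node on its branch with all sides at most $\bar\ell$.

On each fibre of $\Pi$, the conditional density is proportional to $e^{-\|y\|^2/2}$. A change of variables, together with (5.5), (5.8) and (5.14), yields
$$\begin{aligned}W(M_D\ge t-CK/z\mid\Pi y)&\ge\frac{e^{-t^2/2-CK^4}}{z\lambda}\sum_{(B,R)}W(\mathcal E_{B,R}\mid\Pi y)\\ &\ge c\,|D|\,\eta^{-4p}g^{-2p}\,\frac{e^{-t^2/2-CK^4}}{z\lambda}\,W(\mathcal E\mid\Pi y).\end{aligned}$$
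We have $g^{-2p}=z^{2\kappa-o(1)}$ and $K^4=o(\log z)$. Choose $k$ so that $\eta^{4p}\le z^{\delta/2}$, and apply the bound with $t+K^2/z$ in place of $t$. This costs a factor $z^{-o(1)}$ and proves the theorem. $\square$

### 5.3 Conditional independence and local normal approximation

*Proof of Lemma 3.1.* Fix one of the finitely many possible trees down to the blocks. Each of its nodes $A$ is a union of its blocks. Every response sum over a part $A^s$ is therefore a function of the marginals of these blocks. So is the event that the algorithm produces this tree. Arrays on fixed disjoint boxes are independent, and they remain independent when each is conditioned on its own marginals. Conditioning further on an event determined by these marginals changes nothing. $\square$

*Proof of Lemma 3.2.* Under our conditioning, the responses in one pixel are independent and identically distributed. Their number $N$ is at least $n^{2/\nu+c}$. They have bounded density and bounded fourth moment, and they are bounded by $2n^{1/\nu}\log n$. Their mean is $m(x_D)+O((Lh)^\alpha+n^{1/\nu-1})$, and their variance is $\sigma^2(x_D)+O(n^{-c})$.

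Let $\xi$ be a standardized response, $q$ the density of the standardized sum, and $\varphi$ the standard normal density. For $|x|\le2\log n$, tilt the law of $\xi$ by $e^{\vartheta\xi}$ with $\vartheta=x/\sqrt N$. Since $|\vartheta\xi|=o(1)$, we have $\log\mathbb Ee^{\vartheta\xi}=\vartheta^2/2+O(|\vartheta|^3)$. The tilted law has mean $\vartheta+O(\vartheta^2)$, variance $1+O(|\vartheta|)$, and bounded density and third absolute moment. By (A3), the tilted density of the sum at $x$ is $\varphi(0)+O(n^{-c})$. Hence
$$q(x)=(\mathbb Ee^{\vartheta\xi})^Ne^{-x^2}\big(\varphi(0)+O(n^{-c})\big)=\varphi(x)(1+O(n^{-c})).$$
By the same expansion and Chernoff's bound, the standardized sum exceeds $\frac12\log n$ in modulus with probability at most $e^{-c(\log n)^2}$.

For a pixel $A$, the variable $J^{p/2}y(A)$ differs from the standardized sum by a factor $1+O(n^{-c})$ and by a shift. The shift is $o(L^{1-2p})$ by (2.2). Let $S$ be the set of arrays for which all these variables are at most $\log n$ in modulus. There are at most $(LJ)^p$ pixels, so on $S$,
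$$\Big|\log\frac{dP_D}{dW}\Big|\le(LJ)^p(\log n)^2\,o(L^{1-2p})=o(1).$$
The complement of $S$ has probability at most $e^{-c(\log n)^2}$ under both laws. This proves $P_D\approx W$.

There are at most $n$ pairs $A\subset D$ for large $n$, so a union bound gives the first part of (a). The second part follows from Bernstein's inequality for the first two empirical moments in each pixel.

By Markov's inequality and the density comparison, outside a set of $P_D$-probability $O(n^{-3})$, both $P_D(S^c\mid\Pi y)$ and $W(S^c\mid\Pi y)$ are at most $n^{-3}$. Given $S$ and $\Pi y$, the two laws have density ratio $1+o(1)$. A union bound over $D$ proves the first relation in (b).

Finally, $Y_D^*$ has the law of independent $\mathcal N(m(x_D),\hat\sigma_D^2)$ responses conditioned on the observed marginals. By (3.1) and (a), $P_D^*$ is the law of independent centred normal pixels with variances $J^{-p}(1+O(n^{-c}))$, conditioned on $\Pi y$. The fibre has dimension $(\log n)^{O(1)}$, and it contains the observed array, whose norm is $(\log n)^{O(1)}$. Both $P_D^*$ and $W(\cdot\mid\Pi y)$ thus give mass $1-O(n^{-3})$ to a ball of radius $(\log n)^{O(1)}$. On this ball their density ratio is $1+o(1)$. $\square$

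## A Quoted inequalities

**(A1)** (Piterbarg, 1996, Theorem 8.1.) Let $Z$ be a continuous centred Gaussian field with unit variance on a compact box in $\mathbb R^d$, such that $\mathbb E(Z_s-Z_{s'})^2\le C|s-s'|$. Then $\mathbb P(\sup|Z|>t)\le C't^{2d}\bar\Phi(t)$ for $t\ge1$.

**(A2)** (Cairoli, 1970, and inclusion–exclusion.) For white noise $y$ and a box $P\subset\mathbb R^p$, we have $\mathbb E\max_{A\subset P}y(A)^2\le C_p|P|$, where the maximum is over boxes.

**(A3)** (Statulevičius, 1965; Bobkov and Götze, 2025.) Let $\xi_1,\dots,\xi_N$ be independent, identically distributed and standardized, with density and third absolute moment bounded by $C$. Then the density of $N^{-1/2}\sum_i\xi_i$ is uniformly within $C'N^{-1/2}$ of $\varphi$, where $C'$ depends only on $C$.

## References

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41.

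Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

Bobkov, S. and Götze, F. (2025). Berry–Esseen bounds in local limit theorems. *Lith. Math. J.* 65.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees.* Wadsworth.

Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités* IV.

Cattaneo, M., Farrell, M. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. *Ann. Statist.* 48.

Cattaneo, M., Klusowski, J. and Tian, P. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

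Kabluchko, Z. (2011). Extremes of the standardized Gaussian noise. *Stochastic Process. Appl.* 121.

Ke, G. et al. (2017). LightGBM: a highly efficient gradient boosting decision tree. *Adv. Neural Inf. Process. Syst.* 30.

Neufeld, A., Gao, L. and Witten, D. (2022). Tree-values: selective inference for regression trees. *J. Mach. Learn. Res.* 23.

Neumeyer, N., Rabe, J. and Trabs, M. (2025a). Asymptotic confidence bands for the histogram regression estimator. arXiv:2508.12391.

Neumeyer, N., Rabe, J. and Trabs, M. (2025b). Asymptotic confidence bands for centered purely random forests. arXiv:2511.13199.

Piterbarg, V. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* American Mathematical Society.

Ritzwoller, D. and Syrgkanis, V. (2024). Simultaneous inference for local structural parameters with random forests. arXiv:2405.07860.

Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast alternatives. *Electron. J. Stat.* 10.

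Statulevičius, V. (1965). Limit theorems for densities and asymptotic expansions for distributions of sums of independent random variables. *Theory Probab. Appl.* 10.

Venkatraman, E. (1992). *Consistency Results in Multiple Change-Point Problems.* PhD thesis, Stanford University.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113.

Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
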